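# When Can Gradient Estimation Error Be Ignored in Input-Output Uncertainty Comparisons?

Claude

*Autonomous unpublished manuscript*

Input-output uncertainty comparisons need the gradients of the simulated systems' means with respect to their common input parameters. The plug-in procedure of Song and Nelson treats regression estimates of these gradients as exact. We show that the safety of doing so is governed by the number $p$ of regression coordinates. Let $\alpha$ be the error probability allotted to input uncertainty, and suppose the model is linear with normal errors. For two systems, the plug-in bound keeps its level for all gradients, error variances and numbers of design points $B\ge p+1$ if and only if $p\ge1+z_\alpha^2$. For any number of systems, with widths in prespecified proportions and $\alpha\le0.07$, the same guarantee holds whenever $p\ge8\log(1/\alpha)+10$. A problem with too few parameters can be brought above the threshold by regressing on additional coordinates that the simulation never uses. If instead the widths are proportional to the estimated standard deviations, no threshold independent of the number of systems exists. For smooth nonlinear models with nonnormal errors, the guarantee for prespecified proportions holds asymptotically when $B\to\infty$ and $B=o(m^2)$, where $m$ is the real-world sample size.

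*Key words:* input uncertainty, multiple comparisons with the best, gradient estimation, superharmonic functions, Ehrhard's inequality

## 1. Introduction

When $k$ simulated systems share input distributions fitted to the same data, the fitting error moves all of their means at once. The input-output uncertainty comparisons (IOU-C) framework of Song and Nelson (2019) builds this *common-input-data (CID) effect* into multiple comparisons with the best (MCB). It linearizes each mean in the input parameters and estimates the gradients by regression.

The framework comes in two versions. *All-in* IOU-C guards against gradient error by optimizing over a confidence region for all the gradient differences, and is very conservative. *Plug-in* IOU-C ignores the error and gives much shorter intervals, but has only an asymptotic justification.

Gradient error affects the plug-in widths in two opposing ways. It makes them random, which costs coverage. It also makes them longer on average, which adds coverage. *We ask when the second effect is guaranteed to outweigh the first, however large or small the error is.*

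Earlier treatments of simulation error in input uncertainty fall into three groups. The first makes the error negligible. This includes the delta method of Cheng and Holland (1997) and the subsampling method of Lam and Qian (2022), which lowers the budget needed. The nonparametric extension of IOU-C by Gonzalez-Hodar et al. (2025) is also justified asymptotically. They report undercoverage at small budgets and trace part of it to estimated influence functions.

The second group adds an explicit allowance for the error. Examples are all-in IOU-C, the metamodel intervals of Xie et al. (2020) and the cheap bootstrap of Lam (2022).

The third relies on a covariance estimate being too large. The closest result we know is that of Fogarty (2026), who proves that one-sided simultaneous inference is conservative when the limit of the estimated covariance dominates the true covariance in the Loewner order. Here the estimate stays random and need not dominate. With a nonzero gradient difference, a nonsingular error covariance and $k-1>p$, it almost surely does not.

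Our results are as follows. The first three are finite-sample statements for a linear model with normal errors.

1. For two systems, the exact threshold is $p\ge1+z_\alpha^2$, where $z_\alpha$ is the upper $\alpha$-quantile of $\mathrm N(0,1)$ (Theorem 1).
2. For widths in prespecified proportions and $\alpha\le0.07$, there is a threshold of order $\log(1/\alpha)$ that *does not depend on the number of systems, their gradients, the error covariance or the number of design points* (Theorem 2 and Corollary 1). The order is optimal. For fixed $k$, so is the leading constant as $\alpha\to0$. Dummy coordinates count toward the threshold.
3. If the widths are proportional to the estimated standard deviations, coverage can tend to zero as $k$ grows, for any fixed $p$ (Proposition 2).
4. For smooth nonlinear models, the guarantee in item 2 holds asymptotically, including budgets at which the gradient estimator is inconsistent (Theorem 3).

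The main tool extends the superharmonicity of $|x|^{2-p}$, familiar from Stein (1981), from the Euclidean norm to the quantile of an arbitrary Gaussian maximum.

Section 2 illustrates the effect with two systems. Section 3 states the procedure, and Section 4 models its gradient error. Sections 5 and 6 give the finite-sample and asymptotic guarantees, and Section 7 gives numerical thresholds. The remaining proofs are in Sections EC.1–EC.7.

## 2. Illustration

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $z=z_\alpha$. Suppose the CID effect on the difference between two systems is $a^\top Z$, where $Z\sim\mathrm N(0,I_p)$ and $a\ne0$. If $a$ were known, $z|a|$ would be an exact upper bound at level $1-\alpha$.

The plug-in bound is $z|\widehat a|$, where $\widehat a=a+|a|\sqrt t\,\xi$ and $\xi$ is an independent copy of $Z$. It fails with probability
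$$M(t)=\mathrm E\,\bar\Phi\big(z|e+\sqrt t\,\xi|\big),$$
where $e$ is any unit vector. Note that $M(0)=\alpha$.

**Proposition 1.** *Let $0<\alpha<1/2$. Then $M'(0)=\frac12z\phi(z)(1+z^2-p)$. If $p\ge1+z^2$, then $M$ is strictly decreasing on $[0,\infty)$.*

Error along $a$ makes the width fluctuate, while error in the other $p-1$ directions can only lengthen it. Those directions need not correspond to parameters that the systems depend on.

With many systems, Proposition 1 and the Bonferroni inequality require $p$ of order $\log(k/\alpha)$ and discard the correlation among the comparisons. We will keep the exact joint quantile and remove the dependence on $k$.

## 3. Framework for Plug-in Comparisons

System $i$ has output $Y_i(\theta)=\eta_i(\theta)+\varepsilon_i(\theta)$, where $\theta\in\mathbb R^{p_0}$ and the error has mean zero. The true parameter $\theta^c$ is estimated by $\widehat\theta$ from real-world data of size $m$, with estimated covariance $\widehat\Sigma/m$.

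Fix a control system $i$, let $d=k-1$, and choose nonrandom weights $c_\ell>0$ for $\ell\ne i$. Define $\delta(\theta)\in\mathbb R^d$ by
$$\delta_\ell(\theta)=\{\eta_\ell(\theta)-\eta_i(\theta)\}/c_\ell .$$

For a $p\times d$ matrix $A$ with columns $a_\ell$, let
$$q(A)=\text{the }(1-\alpha)\text{-quantile of }\max_\ell a_\ell^\top Z,\qquad Z\sim\mathrm N(0,I_p),$$
where $0<\alpha<1/2$. If $A\ne0$, the maximum is positive with probability at least $1/2$, and its distribution function is continuous and strictly increasing on $(0,\infty)$. Hence $q$ is continuous, positively homogeneous, and positive except at $A=0$.

**Plug-in widths with $p\ge p_0$ coordinates**

1. Sample $x_1,\dots,x_B$ independently from $\mathrm N(0,I_p)$, where $B\ge p+1$. Set $\theta^{(b)}=\widehat\theta+m^{-1/2}\widehat\Sigma^{1/2}x_b^\circ$, where $x_b^\circ$ holds the first $p_0$ entries of $x_b$.
2. Simulate every system once at each $\theta^{(b)}$, independently across $b$. Common random numbers may be used across systems.
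3. For each $\ell\ne i$, regress $\{Y_\ell(\theta^{(b)})-Y_i(\theta^{(b)})\}/c_\ell$ on an intercept and all $p$ entries of $x_b$. Use the slopes $\widehat a_\ell$ as the columns of $\widehat A$.
4. Set $w^{(1)}_{i\ell}=c_\ell\,q(\widehat A)$.

For $p=p_0$, this is the CID step of plug-in IOU-C, with the vector quantile taken proportional to $(c_\ell)$. We call the other $p-p_0$ coordinates *dummy coordinates*. Their true slopes are zero, but their fitted slopes are kept in Step 4.

The widths cover the CID effects on the event
$$\mathcal E_1=\Big\{\max_\ell\,[\delta_\ell(\widehat\theta)-\delta_\ell(\theta^c)]\le q(\widehat A)\Big\}.$$

The rest of IOU-C is unchanged. A separate set of $n$ replications at $\widehat\theta$ gives sample means $\bar Y_\ell$ and widths $w^{(2)}_{i\ell}$ for the event
$$\mathcal E_2=\{\bar\varepsilon_i-\bar\varepsilon_\ell\ge-w^{(2)}_{i\ell}\text{ for all }\ell\ne i\},$$
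at conditional level $1-\alpha_2$. On $\mathcal E_1\cap\mathcal E_2$,
$$\bar Y_i-\bar Y_\ell-\{\eta_i(\theta^c)-\eta_\ell(\theta^c)\}\ge-w^{(1)}_{i\ell}-w^{(2)}_{i\ell}\quad\text{for all }\ell\ne i.\tag{1}$$
The construction of Chang and Hsu (1992) converts (1), for each $i$, into MCB intervals. The target probability is $(1-\alpha)(1-\alpha_2)$, so our $\alpha$ is the $\alpha_1$ of Song and Nelson. The issue is whether $\Pr(\mathcal E_1)\ge1-\alpha$.

## 4. Model of Gradient Estimation Error

Our finite-sample results use the following model.

**Assumption 1.** Each $\eta_i$ is affine, $\widehat\theta\sim\mathrm N(\theta^c,\Sigma/m)$, and $\widehat\Sigma=\Sigma$. The error vectors in Step 2 are i.i.d. normal and independent of $\widehat\theta$ and the design.

Let $V$ be the covariance matrix of the $d$ weighted error differences. It is unknown and may be singular. Let $A$ be the $p_0\times d$ matrix $m^{-1/2}\Sigma^{1/2}\nabla\delta$ with $p-p_0$ zero rows appended. Then
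$$\delta(\widehat\theta)-\delta(\theta^c)=A^\top Z,\qquad \operatorname{rank}A\le\min(p_0,k-1),$$
with $Z\sim\mathrm N(0,I_p)$.

**Lemma 1.** *Under Assumption 1, $\widehat A=A+W$, where $W$ is independent of $Z$. The law of $W$ is that of a matrix whose rows, given $\widetilde Q\sim\mathrm{Wishart}_d(B-1+d-p,I)$, are i.i.d. $\mathrm N(0,V^{1/2}\widetilde Q^{-1}V^{1/2})$.*

This is the symmetry of the matrix $t$ distribution (Dickey 1967). It applies because the design is drawn from the estimated sampling distribution of $\widehat\theta$. As a result, the gradient error is isotropic in the same coordinates as the input error.

## 5. Coverage for Any Number of Design Points

**Theorem 1.** *Let Assumption 1 hold, with $k=2$ and $0<\alpha<1/2$.*

*(a) If $p\ge1+z^2$, then $\Pr(\mathcal E_1)\ge1-\alpha$ for all $A$, $V$ and $B\ge p+1$.*

*(b) If $p<1+z^2$, $A\ne0$ and $B\ge p+3$, then $\Pr(\mathcal E_1)<1-\alpha$ for all sufficiently small $V>0$.*

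To state the result for general $k$, let $S_r(y)=\Pr\{\chi_r^2>y\}$ and define
$$g_r(y)=-2yS_r'(y)=\frac{2(y/2)^{r/2}e^{-y/2}}{\Gamma(r/2)},$$
$$y_r=\max\{y:g_r(y)\ge z\phi(z)\},\qquad H_r(\alpha)=\frac{g_r(y_r)}{S_r(y_r)}.$$
Section EC.5 shows that $y_r$ exists.

**Theorem 2.** *Let $0<\alpha\le0.07$ and $1\le r\le p$, and suppose that*
$$p\ge2+H_r(\alpha).\tag{2}$$
*Let $A$ be any $p\times d$ matrix of rank at most $r$. Let $W$ be independent of $Z\sim\mathrm N(0,I_p)$, with i.i.d. centered normal rows of arbitrary covariance. Then*
$$\Pr\Big\{\max_\ell a_\ell^\top Z\le q(A+W)\Big\}\ge1-\alpha.\tag{3}$$
*Consequently, under Assumption 1, if (2) holds for some $r$ with $\min(p_0,k-1)\le r\le p$, then $\Pr(\mathcal E_1)\ge1-\alpha$ for all gradients, all $V$ and all $B\ge p+1$.*

**Corollary 1.** *If $0<\alpha\le0.07$ and $p\ge8\log(1/\alpha)+10$, then (2) holds with $r=p$. Hence (3) holds for every $d$ and every $A$.*

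No smaller order in $\alpha$ is possible. For any $k$, making all competitors identical copies of one system recovers Theorem 1(b), and $1+z^2\sim2\log(1/\alpha)$ as $\alpha\to0$.

For fixed $r$, Theorem 2 attains this constant. Indeed, $z\phi(z)=\alpha^{1+o(1)}$ gives $y_r\sim2\log(1/\alpha)$, and $g_r(y)/S_r(y)\sim y$ as $y\to\infty$. Thus $H_r(\alpha)\sim2\log(1/\alpha)$.

### 5.1. Why the Number of Systems Does Not Matter

The proof rests on three lemmas. The first is a local concavity property of the Gaussian measure weighted by $|x|^2$.

**Lemma 2.** *Let $0<\alpha\le0.07$ and $p\ge6$. Let $h:\mathbb R^p\times\mathbb R\to[0,\infty)$ be convex, positively homogeneous and positive off the origin, with $\Pr\{h(Z,0)\le1\}=1-\alpha$. Then*
$$J(y,\tau)=\mathrm E\big[|Z|^2\,\mathbf 1\{h(Z+y,\tau)\le1\}\big]$$
*is concave in a neighborhood of $(0,0)$.*

We derive this from the inequality of Ehrhard (1983) for the unweighted measure. The weighted measure has no Ehrhard-type inequality of its own, because its radial profile is not monotone (Byczkowski et al. 2026, Theorem 2).

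Lemma 2 implies that $q^{2-p}$ is superharmonic along rank-one perturbations of $A$, which gives the next result. We use the convention $0^{2-p}=\infty$.

**Lemma 3.** *Let $0<\alpha\le0.07$ and $p\ge6$. If $W$ has i.i.d. centered normal rows, then for every $A$,*
$$\mathrm E\,q(A+W)^{2-p}\le q(A)^{2-p}.$$

The last lemma bounds the failure probability by its tangent line, when it is viewed as a function of a negative power of the width.

**Lemma 4.** *Let $0<\alpha<1/2$, $\operatorname{rank}A\le r\le p$ and $q(A)=1$. Put $\bar F(t)=\Pr\{\max_\ell a_\ell^\top Z>t\}$ and $f_0=-\bar F'(1)$. For every $\kappa\ge H_r(\alpha)$,*
$$\bar F(t)\le\alpha+\frac{f_0}{\kappa}\,(t^{-\kappa}-1)\qquad\text{for all }t>0.$$
*In particular, $f_0\le\kappa\alpha$.*

*Proof of Theorem 2.* We first check that $p\ge6$. Put $z'=z_{\alpha/2}>1.8$. Apply the last assertion of Lemma 4 to the matrix with two columns $\pm e/z'$, where $e$ is a unit vector. It gives
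$$H_r(\alpha)\ge z'\phi(z')/\bar\Phi(z')>z'^2>3,$$
so (2) forces $p\ge6$.

If $A=0$, then (3) is trivial. Otherwise, rescale $A$ and $W$ so that $q(A)=1$. Lemma 4 with $\kappa=p-2$, followed by Lemma 3, bounds the failure probability by
$$\mathrm E\,\bar F\big(q(A+W)\big)\le\alpha+\frac{f_0}{p-2}\big\{\mathrm E\,q(A+W)^{2-p}-1\big\}\le\alpha.$$
For the statement about $\mathcal E_1$, condition on $\widetilde Q$ in Lemma 1. ∎

### 5.2. Choosing the Weights

It is natural to give longer intervals to comparisons with larger CID variance. Under Assumption 1, the weights may be taken from the slopes of an independent pilot regression, since we can condition on those slopes. Taking them from the same regression can destroy the guarantee.

**Proposition 2.** *Fix $p\ge p_0\ge1$, $B\ge p+1$ and $0<\alpha<1/2$. Under Assumption 1, let $d$ be even, $c_\ell=1$ and $V=\sigma^2I_d$ with fixed $\sigma>0$. Let half of the columns of $A$ equal a fixed $a\ne0$ and half equal $-a$. Replace Step 4 by the widths $\widehat c\,|\widehat a_\ell|$, where $\widehat c$ gives exact level $1-\alpha$ when $\widehat A$ is treated as $A$. Then the probability of covering all CID effects tends to zero as $k\to\infty$.*

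For widths of this form, Theorem 1(a) still gives a remedy. The Bonferroni widths $z_{\alpha/d}\,c_\ell|\widehat a_\ell|$ are valid when $p\ge1+z_{\alpha/d}^2$.

## 6. Asymptotic Validity

We now drop linearity and normality, keeping $k$, $p_0$ and $p$ fixed as $m\to\infty$.

**Assumption 2.**

(i) $\sqrt m(\widehat\theta-\theta^c)\Rightarrow\mathrm N(0,\Sigma)$ with $\Sigma$ positive definite, and $\widehat\Sigma\to\Sigma$ in probability.

(ii) Each $\eta_i$ has bounded continuous second derivatives on $\mathbb R^{p_0}$.

(iii) The third absolute moments of $\varepsilon_i(\theta)$ are bounded in $\theta$. The covariance $V(\theta)$ of the weighted error differences is continuous at $\theta^c$, and $V(\theta^c)\ne0$.

(iv) Given the real-world data, $\mathcal E_2$ is independent of Steps 1–3 and has probability at least $1-\alpha_2-o_p(1)$.

Let $G$ be $\Sigma^{1/2}\nabla\delta(\theta^c)$ with $p-p_0$ zero rows appended.

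**Theorem 3.** *Let Assumption 2 hold, let $0<\alpha\le0.07$, and let (2) hold for some $r$ with $\min(p_0,k-1)\le r\le p$. If $B\to\infty$ and $B/m^2\to0$, then*
$$\liminf\Pr\{(1)\text{ holds}\}\ge(1-\alpha)(1-\alpha_2).$$
*If also $B/m\to\infty$ and $G\ne0$, then $\sqrt m\,q(\widehat A)\to q(G)$ in probability and $\Pr(\mathcal E_1)\to1-\alpha$.*

Thus the dummy coordinates have no first-order cost when the gradients are estimated consistently.

*Remark.* Theorem 2 of Song and Nelson (2019) asserts plug-in validity for $B=m^\gamma$, $0<\gamma<2$, with no condition on the dimension. At $\gamma=1$, a further condition is needed. Take Assumption 1 with $k=2$, $p=p_0<1+z^2$, $G\ne0$, $B=m$ and $n/m\to\infty$. The stochastic error and its width are then negligible. By Lemma 1, the probability of (1) tends to $1-M(V/|G|^2)$. By Proposition 1, this is below $(1-\alpha)(1-\alpha_2)$ if first $V>0$ and then $\alpha_2$ are chosen small enough.

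## 7. Numerical Thresholds

Table 1 evaluates condition (2). The entries come from the formula for $H_r$, not from simulation.

**Table 1.** Number of regression coordinates that suffices at $\alpha=0.05$ when $\min(p_0,k-1)\le r$.

| $r$ | 1 | 2 | 3 | 4 | 10 | 20 | 28 |
|---|---|---|---|---|---|---|---|
| $H_r(0.05)$ | 5.4 | 7.6 | 9.2 | 10.4 | 15.8 | 21.8 | 25.6 |
| smallest $p$ satisfying (2) | 8 | 10 | 12 | 13 | 18 | 24 | 28 |

For example, a model with three input parameters needs at most nine dummy coordinates, whatever the number of systems. Corollary 1 covers every $p\ge34$. For two systems, the exact threshold is $p=4$.

The price of this protection is small compared with that of all-in IOU-C when $k$ is large. Under Assumption 1 with $B\ge p+3$,
$$q(\widehat A)\le z_{\alpha/d}\max_\ell|\widehat a_\ell|,\qquad \mathrm E|\widehat a_\ell|^2=|a_\ell|^2+\frac{p\,V_{\ell\ell}}{B-p-2}.$$
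Suppose that only gradient error is present ($A=0$), with unit weights, error variances of order one and $B\ge2p$. Our widths are then of order at most $\sqrt{(p+\log k)\log k/B}$. The all-in widths multiply the radii of confidence ellipsoids of dimensions $p_0$ and $(k-1)p_0$, so they are of order at least $p_0\sqrt{k/B}$.

We have not determined the exact threshold for $k\ge3$. Nor do we know whether (3) extends, with a suitable threshold, to all $\alpha<1/2$.

# Electronic Companion

Write $\gamma_j$ for the standard Gaussian measure on $\mathbb R^j$ and $\phi_j$ for its density. We use two classical inequalities.

- *Ehrhard's inequality* (Ehrhard 1983). For convex sets $K_0,K_1$ of positive measure and $0<\lambda<1$,
$$\Phi^{-1}\gamma_j\big((1-\lambda)K_0+\lambda K_1\big)\ge(1-\lambda)\Phi^{-1}\gamma_j(K_0)+\lambda\Phi^{-1}\gamma_j(K_1).$$
- *The Gaussian isoperimetric inequality* (Borell 1975). The closed $\epsilon$-neighborhood of a closed set of measure $\Phi(u)$ has measure at least $\Phi(u+\epsilon)$.

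## EC.1. Proof of Proposition 1

For $x\ge0$, the formula of Craig (1991) states that
$$\bar\Phi(x)=\frac1\pi\int_0^{\pi/2}\exp\{-x^2/(2\sin^2\vartheta)\}\,d\vartheta.$$
Put $s=z^2/\sin^2\vartheta$ and $y=s/(1+st)$. The Laplace transform of the noncentral $\chi^2$ distribution gives
$$M(t)=\frac1\pi\int_0^{\pi/2}(1+st)^{-p/2}e^{-y/2}\,d\vartheta.$$

Differentiating in $t$ multiplies the integrand by $y(y-p)/2$, and the result is uniformly bounded. Change variables from $\vartheta$ to $y$, and let $y_0=z^2/(1+z^2t)$. Then
$$M'(t)=\frac{z}{4\pi\sqrt{1+z^2t}}\int_{y_0}^{1/t}(y-p)\,(1-yt)^{(p-1)/2}\,\frac{e^{-y/2}}{\sqrt{y-y_0}}\,dy.$$

Up to a constant, the last factor is the density of $y_0+\chi_1^2$, which has mean $y_0+1$. Setting $t=0$ gives the stated value of $M'(0)$.

For $t>0$, this density is multiplied by the nonincreasing function $(1-yt)^{(p-1)/2}\mathbf 1\{y<1/t\}$. After normalization, its mean is therefore at most $y_0+1<z^2+1$. Hence $M'(t)<0$ if $p\ge1+z^2$. ∎

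## EC.2. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $C$ be the $B\times p$ matrix of centered design vectors, so that $Q=C^\top C\sim\mathrm{Wishart}_p(B-1,I)$. Let $E$ be the $B\times d$ matrix of weighted error differences.

Since $\widehat\theta$ affects only the intercepts, $\widehat A=A+W$ with $W=Q^{-1}C^\top E$, which is independent of $Z$. This matrix has the law of $Q^{-1/2}\Xi V^{1/2}$, where $\Xi$ is an independent $p\times d$ standard normal matrix.

Integrating out $Q$ shows that $Q^{-1/2}\Xi$ has density proportional to
$$\det(I_p+TT^\top)^{-(B-1+d)/2}$$
at $T$. The same calculation shows that $\Xi\widetilde Q^{-1/2}$ has density proportional to $\det(I_d+T^\top T)^{-(B-1+d)/2}$. The two determinants are equal. ∎

*Proof of Theorem 1.* If $A=0$, then $\Pr(\mathcal E_1)=1$. Otherwise, Lemma 1 with $d=1$ gives
$$1-\Pr(\mathcal E_1)=\mathrm E\,M\big(V/(|A|^2\widetilde Q)\big),\qquad\widetilde Q\sim\chi^2_{B-p}.$$
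Part (a) follows from Proposition 1.

For (b), $M'$ is bounded, and $\mathrm E\,\widetilde Q^{-1}<\infty$ when $B-p\ge3$. By dominated convergence, the right derivative of the failure probability at $V=0$ is $M'(0)\,\mathrm E\,\widetilde Q^{-1}/|A|^2>0$. ∎

## EC.3. Proof of Lemma 2

For $\xi=(y,\tau)$, let $K(\xi)=\{x:h(x+y,\tau)\le1\}$. These sets are bounded, and $\{(x,\xi):x\in K(\xi)\}$ is convex.

*Step 1: choice of coordinates.* The variable $|Z|^2/p$ is the average of the means of $Z_j^2$ over all six-element sets of indices. Jensen's inequality therefore gives
$$\mathrm E(|Z|^2/p-2)_+\le\mathrm E(\chi_6^2/6-2)_+=11e^{-6}.$$
Hence
$$p^{-1}\mathrm E\big[|Z|^2\mathbf 1\{Z\notin K(0)\}\big]\le2\alpha+11e^{-6}<0.17.$$

Every symmetric matrix has constant diagonal in some orthonormal basis. Choose such a basis for $\mathrm E[ZZ^\top\mathbf 1\{Z\notin K(0)\}]$. Since $\bar\Phi(1.47)>0.07$, continuity gives an open ball $\mathcal N$ about $0$ such that, for all $\xi\in\mathcal N$ and all $j$,
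$$\gamma_p(K(\xi)^c)<\bar\Phi(1.47),\qquad\int_{K(\xi)^c}x_j^2\,d\gamma_p<0.17.\tag{EC.1}$$
It suffices to show that each $J_j(\xi)=\int_{K(\xi)}x_j^2\,d\gamma_p$ is concave on $\mathcal N$.

*Step 2: reduction to the plane.* Let $\Phi(u(s,\xi))$ be the $\gamma_{p-1}$-measure of the slice of $K(\xi)$ at $x_j=s$. Define
$$L(\xi)=\{(s,w):w<u(s,\xi)\}.$$
By Ehrhard's inequality, $\{(s,w,\xi):(s,w)\in L(\xi)\}$ is convex. By Fubini's theorem,
$$\gamma_2(L(\xi))=\gamma_p(K(\xi)),\qquad J_j(\xi)=\int_{L(\xi)}s^2\,d\gamma_2.$$
Thus the bounds (EC.1) hold for $L(\xi)$, with $s$ in place of $x_j$.

*Step 3: each $L(\xi)$ contains the disc $D=\{(s,w):s^2+w^2+w\le3\}$.* This disc has center $(0,-1/2)$ and radius $\nu_0=\sqrt{13}/2$.

Suppose a point of $D$ lies outside $L(\xi)$. Then it lies in a half-plane $\Pi=\{\lambda s+\mu w\ge\nu\}$, with $\lambda^2+\mu^2=1$, whose interior misses $L(\xi)$. We have $\mu\ge0$, because $L(\xi)$ is nonempty and closed under decreasing $w$.

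The first bound in (EC.1) gives $\nu>1.47$. Since $\Pi$ meets $D$, we also have $\nu\le\nu_0-\mu/2$. Hence $\epsilon=\nu_0-\nu$ satisfies $0\le\epsilon\le1/3$ and $\mu\le2\epsilon$.

On $[1.47,\nu_0]$ we have $s^2\phi(s)\ge0.25$ and $s\phi(s)\le0.2$, as both functions decrease there. Also $\int_{\nu_0}^\infty s^2\phi(s)\,ds>0.177$. Therefore
$$\int_\Pi s^2\,d\gamma_2=\int_\nu^\infty s^2\phi(s)\,ds-\mu^2\nu\phi(\nu)\ge0.177+0.25\epsilon-0.8\epsilon^2>0.17.$$
This contradicts the second bound in (EC.1).

*Step 4: concavity along rays.* Use polar coordinates about $o=(0,-1)$, which is interior to $D$. For a unit vector $e=(e_1,e_2)$, let $R_e(\xi)=\sup\{t:o+te\in L(\xi)\}$. Then
$$J_j(\xi)=\int_{\mathbb S^1}I_e(R_e(\xi))\,de,\qquad I_e(R)=e_1^2\int_0^Rt^3\phi_2(o+te)\,dt.$$

At the point $(s,w)=o+te$,
$$t\,\frac{d}{dt}\log\{t^3\phi_2(o+te)\}=3-s^2-w^2-w,$$
which is negative outside $D$. So $I_e$ is nondecreasing, and it is concave from the point where the ray leaves $D$.

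By Step 3, $R_e(\xi)$ lies in this range. By Step 2, $R_e$ is concave on $\mathcal N$, with the value $+\infty$ allowed. Hence $I_e\circ R_e$ is concave, and so is its integral $J_j$. ∎

## EC.4. Proof of Lemma 3

*Step 1: a smooth problem.* Let $h:\mathbb R^p\times\mathbb R\to[0,\infty)$ be convex and positively homogeneous, and positive and $C^2$ off the origin. For $\omega\in\mathbb R^p$ and $t>0$, put
$$\Psi(\omega,t)=\Pr\{h(Z,\omega^\top Z)\le t\}.$$
Integrating in polar coordinates shows that $\Psi$ is $C^2$ and $\Psi_t>0$. So the solution $q_h(\omega)$ of $\Psi(\omega,q_h(\omega))=1-\alpha$ is positive and $C^2$. We claim that
$$q_h\,\Delta q_h\ge(p-1)|\nabla q_h|^2.\tag{EC.2}$$
Replacing $h(x,\tau)$ by $h(x,\tau+\omega_0^\top x)/q_h(\omega_0)$ reduces the claim at $\omega_0$ to the case $\omega_0=0$ and $q_h(0)=1$.

*Step 2: three identities.* Let $J$ be as in Lemma 2. We show that at $\omega=0$, $t=1$, $y=0$, $\tau=0$,
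$$\Delta_\omega\Psi=J_{\tau\tau},\qquad\nabla_yJ_\tau=(p-2)\nabla_\omega\Psi-\nabla_\omega\Psi_t,\qquad\Delta_yJ=\Psi_{tt}-(p-3)\Psi_t.\tag{EC.3}$$

With $\chi=\mathbf 1\{h\le1\}$, changes of variables give
$$\Psi=\int\chi(x,\omega^\top x)\,t^p\phi_p(tx)\,dx,\qquad J=\int\chi(x,\tau)\,|x-y|^2\phi_p(x-y)\,dx.$$
First replace $\chi$ by a compactly supported $C^2$ function. Write $\langle\cdot\rangle$ for integration against $\phi_p$ at $\tau=0$. Differentiation under the integral sign gives
$$\begin{aligned}
\Psi_t&=\langle\chi\,(p-|x|^2)\rangle,&\Psi_{tt}&=\langle\chi\,(p^2-p-(2p+1)|x|^2+|x|^4)\rangle,\\
\nabla_\omega\Psi&=\langle\chi_\tau\,x\rangle,&\nabla_\omega\Psi_t&=\langle\chi_\tau\,x\,(p-|x|^2)\rangle,\\
\nabla_yJ_\tau&=\langle\chi_\tau\,x\,(|x|^2-2)\rangle,&\Delta_yJ&=\langle\chi\,(2p-(p+4)|x|^2+|x|^4)\rangle,
\end{aligned}$$
and $\Delta_\omega\Psi=\langle\chi_{\tau\tau}|x|^2\rangle=J_{\tau\tau}$. These formulas prove (EC.3) for such $\chi$.

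Now consider $\chi_\lambda=\mathbf 1\{h\le\lambda\}$ for $\lambda$ near 1. The corresponding $\Psi$ and $J$ are $C^2$ jointly in $\lambda$ and their arguments, near the base point. For $J$, this holds because the radial function of $\{x:h(x,\tau)\le\lambda\}$ is $C^2$ by the implicit function theorem.

For every smooth $\varrho$ supported near 1, the function $\int\chi_\lambda\varrho(\lambda)\,d\lambda$ is $C^2$ with compact support, so it satisfies (EC.3). The identities are linear in $\chi$ and $\varrho$ is arbitrary. Hence they hold for $\chi_1$.

*Step 3: the differential inequality.* Put $\beta=\nabla q_h(0)$. Differentiating $\Psi(\omega,q_h(\omega))=1-\alpha$ once and twice gives
$$\nabla_\omega\Psi=-\Psi_t\beta,\qquad\Delta_\omega\Psi+2\beta^\top\nabla_\omega\Psi_t+\Psi_{tt}|\beta|^2+\Psi_t\Delta q_h=0.$$
Substituting (EC.3), we obtain
$$\Psi_t\{\Delta q_h-(p-1)|\beta|^2\}=-\{J_{\tau\tau}-2\beta^\top\nabla_yJ_\tau+|\beta|^2\Delta_yJ\}.$$

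By Lemma 2, the Hessian of $J$ is negative semidefinite. Consequently $|\beta|^2\Delta_yJ\le\beta^\top(\nabla_y^2J)\beta$. The expression in braces on the right is then at most the second derivative of $J$ in the direction $(-\beta,1)$, which is nonpositive. This proves (EC.2).

It follows that
$$\Delta(q_h^{2-p})=(2-p)\,q_h^{-p}\{q_h\Delta q_h-(p-1)|\nabla q_h|^2\}\le0$$
on $\mathbb R^p$. The mean-value inequality on spheres gives $\mathrm E\,q_h(\omega)^{2-p}\le q_h(0)^{2-p}$ for $\omega\sim\mathrm N(0,I_p)$.

*Step 4: return to maxima.* Fix $v\in\mathbb R^d$. For integers $N\ge3$, let
$$h_N(x,\tau)=\Big\{\sum_\ell(a_\ell^\top x+\tau v_\ell)_+^N+N^{-N}|(x,\tau)|^N\Big\}^{1/N}.$$
These functions satisfy the conditions of Step 1 and converge pointwise to $\max_\ell(a_\ell^\top x+\tau v_\ell)_+$. The limiting quantile is unique, so $q_{h_N}(\omega)\to q(A+\omega v^\top)$ for every $\omega$. Fatou's lemma gives
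$$\mathrm E\,q(A+\omega v^\top)^{2-p}\le q(A)^{2-p}.$$

Finally, write the row covariance of $W$ as $\sum_jv_jv_j^\top$. Then $W$ has the law of $\sum_j\omega_jv_j^\top$, with independent standard normal $\omega_j$. Apply the last inequality to one term at a time. ∎

## EC.5. Proof of Lemma 4

Choose an $r$-dimensional subspace containing the columns of $A$, and let $U$ be uniform on its unit sphere. Put $R=(\max_\ell a_\ell^\top U)^{-2}$ if this maximum is positive, and $R=\infty$ otherwise. Write $g=g_r$, with $g(\infty)=0$. Then
$$\bar F(t)=\mathrm E\,S_r(t^2R),\qquad f(s):=-\frac d{ds}\bar F(e^s)=\mathrm E\,g(e^{2s}R)>0,$$
and $f(0)=f_0$.

*Step 1: $f_0\ge z\phi(z)$.* The set $K=\{x:\max_\ell a_\ell^\top x\le1\}$ has measure $\Phi(z)$. Each of its defining half-spaces has at least this measure, so $K$ contains the centered ball of radius $z$.

By convexity, $tK$ contains the $(t-1)z$-neighborhood of $K$ for $t\ge1$. Isoperimetry gives $\bar F(t)\le\bar\Phi(tz)$ for $t\ge1$, with equality at $t=1$. Differentiating at $t=1$ proves the claim.

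In particular, $\max g\ge z\phi(z)$, so $y_r$ exists and $y_r\ge r$.

*Step 2: a bound on the decay of $f$.* Let $\pi_s$ be the law of $e^{2s}R$ reweighted by $g(e^{2s}R)/f(s)$, and let $\bar y(s)$ be its mean. Since $2yg'(y)=(r-y)g(y)$,
$$f'(s)/f(s)=r-\bar y(s).$$
The function $1/g$ is convex, so Jensen's inequality gives
$$1/g(\bar y(s))\le\int(1/g)\,d\pi_s\le1/f(s).$$
Together with Step 1, this shows that
$$f(s)\ge f_0\quad\Longrightarrow\quad\bar y(s)\le y_r.\tag{EC.4}$$

We also have
$$\frac{S_r(y)}{g_r(y)}=\int_0^\infty\exp\{rs-y(e^{2s}-1)/2\}\,ds.\tag{EC.5}$$
Using $e^{2s}-1\ge2s$ in (EC.5) gives $H_r(\alpha)\ge y_r-r$. Hence $f'(s)/f(s)\ge-\kappa$ whenever $f(s)\ge f_0$.

*Step 3: $t\le1$.* We claim that $e^{\kappa s}f(s)\le f_0$ for $s\le0$. Suppose this fails at $s_0<0$, and let $s_1\in(s_0,0]$ be the first later point of equality. On $[s_0,s_1]$ we have $f\ge f_0$, so $e^{\kappa s}f(s)$ is nondecreasing there by Step 2. This is a contradiction.

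Integrating the claim gives
$$\bar F(t)-\alpha=\int_{\log t}^0f(s)\,ds\le f_0\,(t^{-\kappa}-1)/\kappa.$$

*Step 4: $t\ge1$.* For $s\ge0$, Jensen's inequality and (EC.4) at $s=0$ give
$$\frac{f(s)}{f_0}=\int e^{rs-y(e^{2s}-1)/2}\,\pi_0(dy)\ge e^{rs-y_r(e^{2s}-1)/2}=:\psi(s).$$

The function $\log\psi(s)+\kappa s$ is concave and vanishes at $0$. Thus $\psi(s)-e^{-\kappa s}$ changes sign at most once on $(0,\infty)$, and only from positive to negative. By (EC.5), its total integral is $1/H_r(\alpha)-1/\kappa\ge0$. Its integral over every interval $[0,x]$ is therefore nonnegative, and
$$\alpha-\bar F(t)=\int_0^{\log t}f(s)\,ds\ge f_0\,(1-t^{-\kappa})/\kappa.$$
Letting $t\to\infty$ gives $f_0\le\kappa\alpha$. ∎

## EC.6. Proofs of Corollary 1 and Proposition 2

*Proof of Corollary 1.* Put $\Lambda=\log(1/\alpha)\ge2.659$, $\kappa=p-2\ge29$ and $y=2p-8$. Stirling's lower bound on $\Gamma(p/2)$ gives
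$$g_p(y)\le\sqrt{p/\pi}\,(y/p)^{p/2}e^{(p-y)/2}\le e^2\sqrt{p/\pi}\,(2/e)^{p/2}.$$
Using $\log p\le\log36-1+p/36$ and $p\ge8\Lambda+10$,
$$\log g_p(y)\le2.72-0.1395\,p\le1.02-\Lambda.$$
So $g_p(y)<2.8\alpha$. The ratio $z\phi(z)/\bar\Phi(z)$ increases in $z$ and exceeds $2.8$ at $\alpha=0.07$, so $2.8\alpha\le z\phi(z)$. Since $g_p$ decreases on $[p,\infty)$, we conclude that $y_p\le y$.

Now substitute $u=e^{2s}-1$ in (EC.5). The bound $\log(1+u)\ge u-u^2/2$ and Jensen's inequality for the exponential distribution give
$$\frac{S_p(y)}{g_p(y)}\ge\frac12\int_0^\infty e^{-(\kappa-4)u/2-\kappa u^2/4}\,du\ge\frac{e^{-2\kappa/(\kappa-4)^2}}{\kappa-4}\ge\frac1\kappa.$$
The last step uses $\log\{\kappa/(\kappa-4)\}\ge4/\kappa\ge2\kappa/(\kappa-4)^2$, which holds for $\kappa\ge14$. The ratio in (EC.5) decreases in $y$, so $H_p(\alpha)\le\kappa$. ∎

*Proof of Proposition 2.* Since $\widehat a_\ell^\top x\le|\widehat a_\ell|\,|x|$, the critical value $\widehat c$ is at most the $(1-\alpha)$-quantile $c^\star$ of $|Z|$.

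Given the design, the $\widehat a_\ell$ in each half are i.i.d. with a positive density on $\mathbb R^p$. The minimum of $|\widehat a_\ell|$ over each half therefore tends to zero in probability. Coverage requires $|a^\top Z|$ to be at most $c^\star$ times the larger of these two minima. The probability of this event tends to zero. ∎

## EC.7. Proof of Theorem 3

Let $G_m$ be $\widehat\Sigma^{1/2}\nabla\delta(\widehat\theta)$ with zero rows appended. Then $G_m\to G$ in probability. If $G=0$, then $G_m=O_p(m^{-1/2})$. Taylor's theorem gives
$$X_m:=\delta(\widehat\theta)-\delta(\theta^c)=m^{-1/2}G^\top Z_m+O_p(m^{-1}),$$
where $Z_m$ is $\sqrt m\,\Sigma^{-1/2}(\widehat\theta-\theta^c)$ with zeros appended. Also $G^\top Z_m\Rightarrow G^\top Z$.

The $b$th regression response equals $\delta(\widehat\theta)+m^{-1/2}G_m^\top x_b+e_b$, plus a remainder of norm at most $O_p(m^{-1})|x_b|^2$. Here $e_b$ is the vector of weighted error differences, and $\mathrm E[e_b\mid x_b,\text{data}]=0$. The sample covariance of the $x_b$ tends to $I_p$, so
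$$\widehat A=m^{-1/2}G_m+B^{-1/2}W_m+O_p(m^{-1}),\qquad W_m=B^{-1/2}\sum_bx_be_b^\top+o_p(1).$$

Given the data, the summands are i.i.d. with mean zero and bounded third moments. Their covariance converges in probability to $V(\theta^c)\otimes I_p$. Lyapunov's theorem, applied conditionally, shows that $(G^\top Z_m,W_m)\Rightarrow(G^\top Z,W)$. The limit $W$ is independent of $Z$ and has i.i.d. $\mathrm N(0,V(\theta^c))$ rows.

Suppose first that $G\ne0$, and put $s_m=m^{-1/2}+B^{-1/2}$. Every subsequence has a further subsequence along which $m^{-1/2}/s_m\to\lambda\in[0,1]$. Along it,
$$(X_m,\widehat A)/s_m\Rightarrow\big(\lambda G^\top Z,\ \lambda G+(1-\lambda)W\big).$$
If $G=0$, put $s_m=B^{-1/2}$. Since $B/m^2\to0$, the same limit holds with $\lambda=0$.

In each case, the limiting matrix is almost surely nonzero, so its $q$-value is positive. The maximum entry of $\lambda G^\top Z$ is independent of this value and has no positive atom. By the continuous mapping theorem, $\Pr(\mathcal E_1)$ converges along the subsequence to the left side of (3), with $A=\lambda G$ and error $(1-\lambda)W$. Theorem 2 gives $\liminf\Pr(\mathcal E_1)\ge1-\alpha$.

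By Assumption 2(iv),
$$\Pr(\mathcal E_1\cap\mathcal E_2)=\mathrm E\big[\Pr(\mathcal E_1\mid\text{data})\Pr(\mathcal E_2\mid\text{data})\big]\ge(1-\alpha_2)\Pr(\mathcal E_1)-o(1).$$
This proves the first assertion. If $B/m\to\infty$ and $G\ne0$, then $\lambda=1$ and $\sqrt m\,\widehat A\to G$ in probability, which proves the second. ∎
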